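\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\def\R{\mathbb R}
\def\Fc{\mathcal F}
\def\Yc{\mathcal Y}
\def\tv{\tilde v}
\def\tU{\tilde U}

\begin{document}
\title{Optimal insurance with a non-bankruptcy constraint:\\ a short proof of the dual viscosity characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the dual of a utility maximization problem with proportional insurance, compound Poisson claims and nonnegative wealth. Mnif (2010) stated that, for finitely many claim sizes, the dual value function is the only viscosity solution of a Hamilton Jacobi Bellman variational inequality (HJBVI) in a certain growth class. We show that the uniqueness assertion is false as printed: one boundary condition is missing at zero and one at infinity. With these two conditions, neither of which can be omitted, we give a short self-contained proof of the characterization. It uses neither doubling of variables nor continuity of the Hamiltonian. It covers every bounded claim distribution, and it requires no optimal dual control and no growth class.
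\end{abstract}

\noindent{\bf Key words:} Optimal insurance; duality; singular control; viscosity solution; comparison principle; mollification.

\medskip
\noindent{\bf MSC Classification:} 93E20, 49L25, 60J76.

\section{Introduction}

An agent exposed to random claims chooses at each time which fraction of them to insure, so as to maximize the expected utility of final wealth. Continuous-time models of insurance demand go back to Briys \cite{Br} and Gollier \cite{Go}. Touzi \cite{To} treated marked point process shocks by duality, in a model where wealth is automatically positive. When positivity is a true constraint, the dual state acquires a nonincreasing factor; see El Karoui and Jeanblanc-Picqu\'e \cite{EJ} and Mnif and Pham \cite{MP}.

Mnif \cite{M} studied the resulting mixed regular and singular control problem. His main result \cite[Corollary 5.1]{M}, used for numerical purposes in \cite{M2}, identifies the dual value function $\tv$ as the unique viscosity solution of an HJBVI in a class $D_\gamma$, given the terminal value. It assumes that the set of claim sizes is finite and that the dual problem has a minimizer. The obstacle is that the Hamiltonian, an infimum over unbounded controls, is discontinuous. The argument of \cite{M} doubles the variables with four parameters and builds special test functions to confine the controls to a compact set. We know of no other proof.

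The statement needs a correction. Examples \ref{exinf} and \ref{exzero} below are solutions in the sense of \cite{M} which lie in $D_\gamma$, have the right terminal value, and differ from $\tv$. So the printed uniqueness assertion cannot be proved. What is missing is the pair of conditions
\begin{equation}\label{B}
\lim_{y\to0}\ \inf_{t}w(t,y)=+\infty,\qquad\qquad
\liminf_{y\to\infty}\ \inf_t\frac{w(t,y)}{y}\ge0 ,
\end{equation}
and each example violates just one of them. We prove that $\tv$ belongs to $D_\gamma$, and that it is the only viscosity solution satisfying the terminal condition and \eqref{B} (Corollary \ref{main}). The definition of viscosity solution is unchanged and \eqref{B} is the only addition. Both assumptions of \cite{M} mentioned above are removed, and competing solutions need not belong to $D_\gamma$.

The proof rests on one inequality, \eqref{S} below, which compares a function with its mean along a \emph{constant} control. This inequality is equivalent to the subsolution property, and it survives averaging over time shifts and dilations. Every subsolution can therefore be approximated by smooth subsolutions, which serve directly as test functions for a supersolution. They satisfy the inequality for all controls at all points, so the discontinuity of the Hamiltonian plays no role.

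The tools have well-known origins. Mollifying subsolutions of Bellman equations is the method of Krylov \cite{K} and Barles and Jakobsen \cite{BJ}; for equations with jumps see Biswas, Jakobsen and Karlsen \cite{BJK} and Serrano \cite{Se}. Passing from viscosity inequalities to linear integrated ones goes back to Lions \cite{L} and Ishii \cite{I}. Atar, Budhiraja and Williams \cite{ABW} explain the role of strict subsolutions in uniqueness under gradient constraints. Our proof of the supersolution property is a form of the usual exit time argument \cite{FS}, with a local modification like that of Bayraktar and S\^{\i}rbu \cite{BS}. No result of these works, or of \cite{M}, is used.

Section 2 recalls the model and Section 3 the dual problem. Section 4 shows that $\tv$ is a viscosity solution. Section 5 contains the comparison theorem, the characterization and the counterexamples. The two longer proofs are in the Appendix.

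\section{Problem formulation}

Claims arrive at the jump times $T_i$ of a Poisson process $N$ of rate $\varrho>0$. Their sizes $\zeta_i$ are independent of each other and of $N$, with a common law $G$ on a bounded set $C\subset\R_+$. The measure $\mu=\sum_i\delta_{(T_i,\zeta_i)}$ has compensator $\pi(dz)dt$, where $\pi=\varrho G$, and $(\Fc_t)$ is its augmented filtration. We use two elementary facts \cite[Chapters I and II]{JS}. A c\`adl\`ag predictable process a.s.\ does not jump at any $T_i$. Also, $E\int f\,d\mu=E\iint f\,\pi(dz)dt$ on bounded time intervals, for every predictable $f$ bounded from below.

Fix $T>0$ and premium rates $\alpha\ge\beta\ge0$. An agent who retains the predictable fraction $\theta_s\in[0,1]$ of the claims has wealth
\[
x+\int_t^s\big(\alpha-\beta(1-\theta_r)\big)dr-\int_t^s\!\!\int_C\theta_rz\,\mu(dr,dz),\qquad t\le s\le T.
\]
The wealth must remain nonnegative, and its final value is assessed by $U(x)=x^\eta/\eta$, with $0<\eta<1$. The conjugate of $U$ is
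\[
\tU(y)=\sup_{x>0}\{U(x)-xy\}=\frac{y^{-\gamma}}{\gamma},\qquad \gamma=\frac{\eta}{1-\eta}.
\]
{\bf Notations:} We put $O=[0,T)\times(0,\infty)$ and $\bar O=[0,T]\times(0,\infty)$. Partial derivatives are written $\psi_t,\psi_y$. The positive constant $K$ may be enlarged without notice.

\section{Dual optimization problem}

Let $\Sigma$ be the set of Borel functions $\rho:C\to(0,\infty)$ with $\int_C(|\log\rho|+\rho)d\pi<\infty$, and let $\Sigma_b$ be the subset on which $\log\rho$ is bounded. Set
\[
\ell(\rho)=\alpha-\beta+\Big(\beta-\int_C\rho(z)z\,\pi(dz)\Big)_+\in[0,\alpha].
\]
A control at time $t$ is a pair $(\rho,D)$ of predictable processes on $[t,T]$. The first is positive, satisfies $\int_t^T\!\int_C(|\log\rho_s|+\rho_s)d\pi\,ds<\infty$ a.s., and makes
\[
Z_s=\exp\Big(-\int_t^s\!\!\int_C(\rho_r-1)d\pi\,dr\Big)\prod_{t<T_i\le s}\rho_{T_i}(\zeta_i)
\]
a martingale. The second is c\`adl\`ag, nonincreasing and nonnegative, with $D_t=1$. We denote the control by its state $Y=ZD$, and the set of controls by $\Yc^0(t)$. Note that $EY_s\le1$. The dual value function of \cite{M} is
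\begin{equation}\label{dual}
\tv(t,y)=\inf_{Y\in\Yc^0(t)}E\,\Gamma(t,y,Y),\qquad
\Gamma(t,y,Y)=\tU(yY_T)+\int_t^TyY_s\,\ell(\rho_s)ds .
\end{equation}
As $\tU(0)=\infty$, we only consider controls with $D>0$.

\begin{Lemma}\label{bounds}
For $(t,y)\in\bar O$ and $r\ge1$,
\begin{gather}
\tU(y)\le\tv(t,y)\le\tU(y)+\alpha(T-t)y,\label{b1}\\
r^{-\gamma}\tv(t,y)\le\tv(t,ry)\le\tv(t,y).\label{b2}
\end{gather}
\end{Lemma}
\begin{proof}
Jensen's inequality and the control $\rho=D=1$ give \eqref{b1}. By homogeneity,
\begin{equation}\label{scale}
r^{-\gamma}\Gamma(t,y,Y)\le\Gamma(t,ry,Y)\le r\,\Gamma(t,y,Y),
\end{equation}
which gives the left half of \eqref{b2}. For the right half, let $t<t+h<T$ and form $Y'$ from $Y$ by dividing $D$ by $r$ on $[t+h,T]$. Then $E\Gamma(t,ry,Y')\le E\Gamma(t,y,Y)+\alpha hry$, and we let $h\to0$.
\end{proof}

A \emph{constant control} is a pair $(\rho,c)\in\Sigma_b\times\R_+$. It stands for $\rho_s=\rho$ and $D_s=e^{-c(s-t)}$. Its state after a time $h$ has the law of
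\[
Y^{\rho,c}_h=e^{-bh}\prod_{i\le N_h}\rho(\zeta_i),\qquad b=c+\int_C(\rho-1)d\pi .
\]
Our central inequality, for a function $u$, is
\begin{equation}\label{S}
u(t,y)\le E\,u\big(t+h,\,yY_h^{\rho,c}\big)+hy\,\ell(\rho)\qquad\text{for all constant controls }(\rho,c).
\end{equation}
The next lemma is all that we need from dynamic programming. In it, and below, $u^*$ and $u_*$ are the upper and lower semicontinuous envelopes on $\bar O$ of the restriction of $u$ to $O$.

\begin{Lemma}\label{dpp}
{\rm 1)} The function $\tv$ satisfies \eqref{S} for $0\le t<t+h\le T$.

\noindent{\rm 2)} For every $Y\in\Yc^0(t)$ and every stopping time $\tau$ with values in $[t,T)$,
\[
E\,\Gamma(t,y,Y)\ge E\Big[\tv_*(\tau,yY_\tau)+\int_t^\tau yY_s\,\ell(\rho_s)ds\Big].
\]
\end{Lemma}
\begin{proof}
Controls are non-anticipating Borel functionals of the claims, and the claims after a fixed time $s\in[t,T]$ are independent of $\Fc_s$. Freeze the claims up to $s$. Since $E[Z_T/Z_s|\Fc_s]=1$, for almost every frozen past $(\rho,D/D_s)$ is a control at time $s$ that depends only on later claims. Hence
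\[
E[\Gamma(t,y,Y)\,|\,\Fc_s]\ge\tv(s,yY_s)+\int_t^syY_r\,\ell(\rho_r)dr,
\]
where $\tv(s,\cdot)$ is continuous by \eqref{b2}. This gives 2), with $\tv$ in place of $\tv_*$, if $\tau$ takes finitely many values. Approximating $\tau$ from above and using Fatou's lemma proves 2).

For 1), let $s=t+h$ and $r>1$. For each $k\in\mathbb Z$ choose $Y^k\in\Yc^0(s)$ with $E\Gamma(s,r^k,Y^k)\le r\,\tv(s,r^k)$. By freezing, we may take $Y^k$ to depend only on the claims after $s$. By \eqref{scale} and \eqref{b2},
\[
E\Gamma(s,\xi,Y^k)\le r^{2+\gamma}\,\tv(s,\xi)\qquad\text{for }r^k\le\xi<r^{k+1}.
\]
Use $(\rho,c)$ on $[t,s]$, and continue with $Y_sY^k$ on the event $\{r^k\le yY_s<r^{k+1}\}$. The expected cost is at most $hy\ell(\rho)+r^{2+\gamma}E\tv(s,yY_s)$. Let $r\to1$.
\end{proof}

The HJBVI attached to \eqref{dual} is
\begin{equation}\label{HJB}
\min\{w_t+Hw,\ -w_y\}=0\quad\text{in }O,
\end{equation}
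where $H\psi(t,y)=\inf_{\rho\in\Sigma}\{A^\rho\psi(t,y)+y\ell(\rho)\}$ and
\[
A^\rho\psi(t,y)=\int_C\big[\psi(t,\rho(z)y)-\psi(t,y)-(\rho(z)-1)y\psi_y(t,y)\big]\pi(dz).
\]
The infimum runs over those $\rho$ for which the integral exists in $[-\infty,\infty]$. Observe that $A^\rho\psi\ge0$ if $\psi$ is convex in $y$, and $A^\rho\psi=0$ if $\psi$ is affine in $y$.

\begin{Remark}\label{trunc}
The infimum is the same over $\Sigma_b$. Indeed, replace $\rho$ by $1$ on the set $\{|\log\rho|>n\}$. The integrand becomes zero on that set, and $A^\rho\psi$ and $\ell(\rho)$ are recovered as $n\to\infty$.
\end{Remark}

\section{Viscosity solution}

The class $D_\gamma$ consists of the functions $f$ on $\bar O$ such that
\[
|f(t,y)|\le K(y+y^{-\gamma}),\qquad |f(t,x)-f(t,y)|\le K|x-y|\,(1+x^{-\gamma-1}+y^{-\gamma-1}).
\]
As in \cite[Theorem 4.2]{M}, the terminal condition is imposed on the envelopes as well:
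\begin{equation}\label{TC}
w(T,\cdot)=w^*(T,\cdot)=w_*(T,\cdot)=\tU .
\end{equation}

\begin{Lemma}\label{class}
The function $\tv$ belongs to $D_\gamma$ and satisfies \eqref{B} and \eqref{TC}.
\end{Lemma}
\begin{proof}
For $x<y$, Lemma \ref{bounds} gives
\[
0\le\tv(t,x)-\tv(t,y)\le\big(1-(x/y)^\gamma\big)\tv(t,x)\le(y-x)(x^{-\gamma-1}+\gamma\alpha T).
\]
The other assertions follow at once from \eqref{b1}.
\end{proof}

We now recall \cite[Definition 4.2]{M}. Here $H_*\psi$ is the lower semicontinuous envelope of $(t,y)\mapsto H\psi(t,y)$.

\begin{Definition}\label{def}
Let $w$ be locally bounded on $\bar O$, and let $\psi$ range over $C^1(\bar O)$.

\noindent(i) $w$ is a viscosity supersolution of \eqref{HJB} if $\min\{\psi_t+H_*\psi,-\psi_y\}\le0$ at each point of $O$ where $w_*-\psi$ has a strict global minimum.

\noindent(ii) $w$ is a viscosity subsolution if $\min\{\psi_t+H\psi,-\psi_y\}\ge0$ at each point of $O$ where $w^*-\psi$ has a strict global maximum.

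\noindent(iii) $w$ is a viscosity solution if both properties hold.
\end{Definition}

For a constant control, put
\[
L^{\rho,c}\psi=\psi_t+A^\rho\psi-cy\psi_y+y\ell(\rho).
\]
By Remark \ref{trunc}, and by taking $c=0$ and $c\to\infty$, we have at any point
\begin{equation}\label{lin}
\min\{\psi_t+H\psi,-\psi_y\}\ge0\quad\Longleftrightarrow\quad L^{\rho,c}\psi\ge0\ \text{ for all constant controls.}
\end{equation}

\begin{Lemma}\label{Ssub}
Let $u\le K(y+y^{-\gamma})$ be locally bounded, be Borel in $y$, and satisfy \eqref{S} for $t<t+h<T$. Let $\psi\in C^1(\bar O)$. If $u^*-\psi$ attains its maximum over $O$ at $(\bar t,\bar y)$, then $L^{\rho,c}\psi(\bar t,\bar y)\ge0$ for all constant controls.
\end{Lemma}
\begin{proof}
We may assume that the maximum is $0$. Split the expectation in \eqref{S} according to the value of $N_h$. Since $\log\rho$ is bounded, the event $\{N_h\ge2\}$ contributes at most $K\sum_{n\ge2}(Kh)^n/n!=O(h^2)$, for $(t,y)$ near $(\bar t,\bar y)$. On the other two events use $u\le\psi$. This gives
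\begin{align*}
u(t,y)&\le e^{-\varrho h}\Big[\psi(t+h,ye^{-bh})+h\int_C\psi(t+h,\rho(z)ye^{-bh})\pi(dz)\Big]+hy\ell(\rho)+O(h^2)\\
&=\psi(t,y)+hL^{\rho,c}\psi(t,y)+o(h),
\end{align*}
uniformly near $(\bar t,\bar y)$. Take the upper limit as $(t,y)\to(\bar t,\bar y)$, divide by $h$, and let $h\to0$.
\end{proof}

\begin{Theorem}\label{exist}
The function $\tv$ solves \eqref{HJB} in the viscosity sense. Moreover, $\psi_t+H_*\psi\le0$ at every point of $O$ where $\tv_*-\psi$ has a strict global minimum, for every $\psi\in C^1(\bar O)$.
\end{Theorem}
\begin{proof}
The subsolution property follows from Lemma \ref{dpp}, Lemma \ref{Ssub} and \eqref{lin}. The last assertion, which implies the supersolution property, is proved in Appendix \ref{A1}.
\end{proof}

\section{Uniqueness}

In the following comparison principle, the law of the claims on the bounded set $C$ is arbitrary.

\begin{Theorem}\label{comp}
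Let $u$ be a viscosity subsolution of \eqref{HJB}, and let $w$ be a viscosity supersolution satisfying \eqref{B}. Assume that
\[
u^*(T,\cdot)\le g\le w_*(T,\cdot)
\]
for some convex nonincreasing function $g\le K(y+y^{-\gamma})$, and that one of $u^*$, $w_*$ is continuous in $y$. Then $u^*\le w_*$ on $\bar O$.
\end{Theorem}
\begin{proof}
The proof is given in Appendix \ref{A2}.
\end{proof}

\begin{Corollary}\label{main}
The dual value function $\tv$ is continuous and belongs to $D_\gamma$. It is the largest viscosity solution of \eqref{HJB} with terminal condition \eqref{TC}, and it is the only one that satisfies \eqref{B}.
\end{Corollary}
\begin{proof}
By Lemma \ref{class} and Theorem \ref{exist}, $\tv$ is a solution in $D_\gamma$ satisfying \eqref{TC} and \eqref{B}. Its envelopes inherit the local Lipschitz bound in $y$. Let $w$ be any solution satisfying \eqref{TC}. Theorem \ref{comp} with $g=\tU$ gives $w^*\le\tv_*$. The choice $w=\tv$ shows that $\tv$ is continuous. If $w$ satisfies \eqref{B}, the same theorem also gives $\tv^*\le w_*$, so $w=\tv$.
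\end{proof}

\begin{Remark}
The hypotheses of \cite[Theorem 5.1]{M} imply all those of Theorem \ref{comp} except \eqref{B}: take $g=w_*(T,\cdot)$. Without \eqref{B} that theorem fails. Indeed, $u=0$ is a subsolution, and $w=t-T$ is a supersolution because its test functions have $\psi_y=0$ at the contact point. Both are in $D_\gamma$, are constant in $y$ and vanish at $T$, yet $u>w$ on $O$.
\end{Remark}

We finish by showing that neither half of \eqref{B} can be removed from Corollary \ref{main}, even within $D_\gamma$ and with a single claim size.

\begin{Example}[The condition at infinity]\label{exinf}
Let the parameters be arbitrary. Let $V$ be the dual value function with $\alpha+1$ in place of $\alpha$, and put
\[
w(t,y)=V(t,y)-(T-t)y .
\]
If $\psi$ is a test function for $w$, then $\hat\psi=\psi+(T-t)y$ is one for $V$. We have $-\psi_y\ge-\hat\psi_y$ and
\[
\psi_t+H\psi=\hat\psi_t+(H\hat\psi+y),
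\]
where the bracket is the Hamiltonian for $\alpha+1$. Theorem \ref{exist} for $V$, including its last assertion, shows that $w$ is a viscosity solution of \eqref{HJB}. By Lemma \ref{class}, $w$ is in $D_\gamma$ and satisfies \eqref{TC} and the first half of \eqref{B}. But for $t<T$ we have $w(t,y)\to-\infty$ as $y\to\infty$, whereas $\tv>0$.
\end{Example}

The second example is also a solution if $H_*$ is replaced by $H$ in Definition \ref{def}.

\begin{Example}[The condition at zero]\label{exzero}
Take $C=\{1\}$, $\varrho=\gamma=1$, $\alpha=\beta=0$ and $T=1/4$. By \eqref{b1}, $\tv=1/y$, and the control $\rho=D=1$ is optimal. On $O$ define
\[
a(t)=\sqrt{1-e^{2(t-T)}},\qquad M=\frac2{a},\qquad W=\frac{1-(a-y)_+^2}{y},\qquad w=\min(W,M),
\]
and let $w(T,y)=1/y$. The function $W$ is $C^1$, and is convex and decreasing in $y$. We have $0<w\le1/y$ and $|W_y|\le1+y^{-2}$, and $w=1/y$ near each point $(T,y)$. So $w$ is continuous, is in $D_\gamma$, and satisfies \eqref{TC} and the second half of \eqref{B}. It differs from $\tv$, being bounded in $y$ for $t<T$.

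Let us check that $w$ is a solution. From $a'=a-1/a$ and $a^2<1/2$ we get
\[
M'\ge M,\qquad W_t=(W-yW_y-M)_+ .
\]
(Both sides of the equality are $2(1-a^2)(1/y-1/a)$ if $y<a$, and $0$ otherwise.) Fix $(t,y)\in O$ and consider the concave function
\[
\Phi(q,p)=q+\inf_{\xi>0}\{w(t,\xi)-w(t,y)-p(\xi-y)\}.
\]
Call $W$ or $M$ active if it equals $w$ at $(t,y)$. If $M$ is active, $\Phi(M',0)=M'-M\ge0$. If $W$ is active,
\[
\Phi(W_t,W_y)=W_t+\min\{0,\,M-W+yW_y\}=0 .
\]
Suppose that $\psi$ touches $w$ from below at $(t,y)$. If $M$ is active, then $\psi_y=0$. Otherwise $\psi_y=W_y$ and $\psi_t\le W_t$, so $\psi_t+H\psi\le\Phi(W_t,W_y)=0$.

Suppose that $\psi$ touches $w$ from above. In each direction with nonnegative time component, the derivative of $\psi$ is at least that of some active function. By the minimax theorem, some convex combination $(q,p)$ of the active gradients satisfies $\psi_t\ge q$ and $\psi_y=p$. Hence $\psi_y\le0$ and $\psi_t+H\psi\ge\Phi(q,p)\ge0$.
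\end{Example}

\section{Appendix}

\subsection{Proof of Theorem \ref{exist}}\label{A1}

Let $\tv_*-\psi$ have a strict global minimum, equal to $0$, at $(\bar t,\bar y)\in O$. Suppose that $\psi_t+H_*\psi>0$ at this point. Let $B$ be the intersection of $O$ with a small open square centred there, whose closure $\bar B$ is compact in $O$. For some $\epsilon>0$,
\[
L^{\rho,0}\psi\ge\epsilon\quad\text{on }\bar B,\qquad\text{for all }\rho\in\Sigma_b .
\]
For $y\ge1$ we have $\psi(t,y)\le\tv(t,1)$. Taking $\rho\equiv n\to\infty$ therefore shows that $\psi_y\le0$ on $\bar B$.

Choose $0<\delta\le\epsilon/\varrho$ such that $\tv_*-\psi\ge\delta$ on the compact set $\bar B\setminus B$. Define
\[
\phi=\psi\ \text{ on }B,\qquad\phi=\tv_*-\delta\ \text{ on }O\setminus B .
\]
This function is bounded from below, and $\phi\ge\psi-\delta$. With Remark \ref{trunc}, we obtain
\begin{equation}\label{p1}
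L^{\rho,0}\phi\ge\epsilon-\varrho\delta\ge0\quad\text{on }B,\qquad\text{for all }\rho\in\Sigma .
\end{equation}
Since $\phi\ge\psi$ and $\psi_y\le0$ on $\bar B$, and $\tv_*$ is nonincreasing in $y$, we also have
\begin{equation}\label{p2}
\phi(s,x')\ge\psi(s,x)\qquad\text{whenever }(s,x)\in\bar B\text{ and }0<x'\le x .
\end{equation}

Take $(t,y)\in B$ and $Y\in\Yc^0(t)$, and write $X=yY$. Let $\tau<T$ be the first time after $t$ at which a claim occurs or $(s,X_s)\notin B$. The process $X$ has finite variation, and $D$ does not jump at a claim. Apply the change of variables formula to $\psi(s,X_s)$ on $[t,\tau)$, and add the final increment $\phi(\tau,X_\tau)-\psi(\tau,X_{\tau-})$. The terms due to $D$ are nonnegative, as $\psi_y\le0$. By \eqref{p2}, so is the final increment when there is no claim at $\tau$. Thus
\begin{align*}
\phi(\tau,X_\tau)\ge\psi(t,y)&+\int_t^\tau\Big[\psi_t(s,X_s)-X_s\psi_y(s,X_s)\int_C(\rho_s-1)d\pi\Big]ds\\
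&+\int_{(t,\tau]\times C}\big[\phi(s,\rho_s(z)X_{s-})-\psi(s,X_{s-})\big]\mu(ds,dz).
\end{align*}
Both integrands are bounded from below, so we may take expectations and replace $\mu$ by its compensator. Using \eqref{p1}, and then Lemma \ref{dpp}, we get
\begin{equation}\label{p3}
\psi(t,y)\le E\Big[\phi(\tau,X_\tau)+\int_t^\tau X_s\ell(\rho_s)ds\Big].
\end{equation}
The same computation applies between successive claims, as long as the process remains in $B$. There are a.s.\ finitely many claims, so the pathwise inequalities add up, and the integrands keep the same lower bounds. Hence \eqref{p3} also holds with $\tau$ replaced by the exit time $\sigma=\inf\{s\ge t:(s,X_s)\notin B\}<T$. At that time $\phi=\tv_*-\delta$, and Lemma \ref{dpp} yields
\[
\psi(t,y)\le E\,\Gamma(t,y,Y)-\delta .
\]
As $Y$ is arbitrary, $\tv\ge\psi+\delta$ on $B$. This contradicts $\tv_*(\bar t,\bar y)=\psi(\bar t,\bar y)$. \qed

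\subsection{Proof of Theorem \ref{comp}}\label{A2}

We write $u$ for $u^*$ and $w$ for $w_*$, which still satisfies \eqref{B}. Smooth subsolutions are easy to compare with $w$.

\begin{Lemma}\label{smooth}
Let $\phi\in C^1(\bar O)$ satisfy $L^{\rho,c}\phi\ge0$ on $O$ for all constant controls. If $\phi(T,\cdot)\le w(T,\cdot)$ and $\liminf_{y\to0}\inf_t(w-\phi)(t,y)\ge0$, then $\phi\le w$.
\end{Lemma}
\begin{proof}
Let $\kappa=\epsilon\,(e^{-y}-1-y-(T-t))$, so that $\kappa\le-\epsilon y$. If the conclusion fails, $w-\phi-\kappa$ has a negative infimum for small $\epsilon>0$. This function is nonnegative at $t=T$ and has a nonnegative lower limit as $y\to0$. It tends to $+\infty$ as $y\to\infty$, by \eqref{B} and because $\phi_y\le0$. Both limits are uniform in $t$, so the infimum is attained at some $(\bar t,\bar y)\in O$.

Let $\chi$ be smooth, zero at $(\bar t,\bar y)$, positive elsewhere, and constant outside a compact subset of $\bar O$. We have $\kappa_t=\epsilon$, $\kappa_y<0$ and $\kappa_{yy}>0$. So for small $\delta>0$ the function $\hat\kappa=\kappa-\delta\chi$ satisfies $\hat\kappa_t\ge\epsilon/2$, $\hat\kappa_y<0$ and $\hat\kappa_{yy}\ge0$ everywhere. Put $\psi=\phi+\hat\kappa$. Since $A^\rho\hat\kappa\ge0$, we have $\psi_t+H\psi\ge\epsilon/2$ on all of $O$, and hence $\psi_t+H_*\psi\ge\epsilon/2$. Also $-\psi_y>0$. But $w-\psi$ has a strict global minimum at $(\bar t,\bar y)$, which contradicts the supersolution property.
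\end{proof}

The lemma applies to each supporting line of $g$, thanks to the first half of \eqref{B}. Therefore
\begin{equation}\label{low}
w\ge g\quad\text{on }\bar O .
\end{equation}
It remains to approximate $u$ by smooth subsolutions. Redefine $u(t,\cdot)=g$ for all $t\ge T$. Then $u$ is upper semicontinuous and locally bounded on $[0,\infty)\times(0,\infty)$.

\medskip\noindent{\bf Step 1: a maximum principle for one constant control.} {\it Let $s>0$, and let $\psi\in C^1([0,s]\times(0,\infty))$ satisfy $L^{\rho,c}\psi<0$ for some $(\rho,c)$. If $u\le\psi$ at $t=s$ and outside a compact set, then $u\le\psi$.}

Otherwise $u-\psi$ has a positive maximum at a point $(\bar t,\bar y)$ with $\bar t<s$. It suffices to show that $L^{\rho,c}\psi(\bar t,\bar y)\ge0$.

If $\bar t<T$, make the maximum strict by adding $\delta\,((t-\bar t)^2+(y-\bar y)^2)$ to $\psi$. For times away from $\bar t$, use a cutoff in $t$ to glue the result to a $C^1$ majorant of $u$. This produces a test function on $\bar O$ without changing the operator at time $\bar t$. Apply \eqref{lin} and let $\delta\to0$.

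If $\bar t\ge T$, then $\psi_t\ge0$ at the point, since $u$ does not depend on later times. Moreover $\psi(\bar t,\cdot)$, up to a constant, touches from above a supporting line of $g$ at $\bar y$. So $\psi_y\le0$ and $A^\rho\psi\ge0$ there. This proves the maximum principle.

As a first application, fix $y_0$ and $\epsilon>0$. Choose a $C^1$ function $f\ge g$ with $f(y_0)\le g(y_0)+\epsilon$ and $f\ge\sup_tu(t,\cdot)$ outside $[y_0/2,2y_0]$. The principle applies to $\psi=f(y)+(\alpha y+\epsilon)(T-t)$, with $s=T$ and $(\rho,c)=(1,0)$. Evaluating at $y_0$ and letting $\epsilon\to0$, we find
\begin{equation}\label{up}
u(t,y)\le g(y)+\alpha(T-t)_+\,y\le K(y+y^{-\gamma})\qquad\text{for all }t\ge0,\ y>0.
\end{equation}

\medskip\noindent{\bf Step 2: $u$ satisfies \eqref{S} for all $t\ge0$ and $h>0$.} Fix $(\rho,c)$ and $s>0$. Let $f$ be a $C^1$ function with $u(s,\cdot)\le f\le2K(y+y^{-\gamma})$, with equality on the right outside a compact set. Put
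\[
F(h,y)=Ef(yY_h^{\rho,c})=e^{-\varrho h}\sum_{n\ge0}\frac{h^n}{n!}\int_{C^n}f\big(ye^{-bh}\rho(z_1)\cdots\rho(z_n)\big)\,d\pi^{\otimes n}.
\]
Both $|f|$ and $|yf'|$ are $O(y+y^{-\gamma})$, and $\log\rho$ is bounded. So $|F|=O(y+y^{-\gamma})$ for $h\le s$, and the series can be differentiated term by term. This gives $F_h=A^\rho F-cyF_y$. Now let
\[
\psi(t,y)=F(s-t,y)+(s-t)y\ell(\rho)+\epsilon e^{\lambda(s-t)}(y^2+y^{-2\gamma}).
\]
Powers of $y$ are eigenfunctions of $A^\rho-cy\partial_y$. If $\lambda$ exceeds the eigenvalues of $y^2$ and $y^{-2\gamma}$, then
\[
L^{\rho,c}\psi<-c(s-t)y\ell(\rho)\le0 .
\]
By \eqref{up}, Step 1 applies, so $u\le\psi$. Let $\epsilon\to0$. Then let $f$ tend pointwise to $u(s,\cdot)$, which upper semicontinuity allows. Fatou's lemma gives \eqref{S} with $h=s-t$.

\medskip\noindent{\bf Step 3: averaging.} Let $0<\epsilon<1$, and let $m$ be a smooth probability density with compact support in $(0,\epsilon)\times(1,1+\epsilon)$. Define the smooth function
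\[
\phi(t,y)=\iint u(t+k,ry)\,m(k,r)\,dk\,dr-\epsilon\alpha(T-t)y,\qquad(t,y)\in\bar O .
\]
Write \eqref{S} for $u$ at $(t+k,ry)$ and integrate against $m$. Since $r\ell(\rho)\le\ell(\rho)+\epsilon\alpha$ and $EY_h^{\rho,c}\le1$, the function $\phi$ satisfies \eqref{S} for $t+h\le T$. By \eqref{up}, the monotonicity of $g$ and \eqref{low},
\[
\phi(t,y)\le g(y)+\alpha(T-t)y\le w(t,y)+\alpha(T-t)y .
\]
Lemma \ref{Ssub}, with $\phi$ as its own test function, gives $L^{\rho,c}\phi\ge0$ on $O$ for all constant controls. Lemma \ref{smooth} then gives $\phi\le w$.

Finally, apply \eqref{S} at $(t,(1+\epsilon)y)$ with $h=k$, $\rho=1$ and $e^{-ck}=r/(1+\epsilon)$. It gives $u(t,(1+\epsilon)y)\le u(t+k,ry)+2\epsilon\alpha y$. Integrating against $m$,
\[
u\big(t,(1+\epsilon)y\big)\le\phi(t,y)+\epsilon\alpha(2+T)y\le w(t,y)+\epsilon\alpha(2+T)y .
\]
If $u$ is continuous in $y$, let $\epsilon\to0$. If $w$ is, first replace $y$ by $y/(1+\epsilon)$. In both cases $u\le w$. \qed

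\end{document}
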